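# Universal Sampling for Radial Kernels in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels are often collected before the kernel is chosen, so one would like a single sampling design that serves a whole family of kernels. Such universal designs are known on an interval and for particular densities on the line. We solve this problem for radial kernels, meaning all Gaussian scale mixtures, and for arbitrary input distributions on a Euclidean or Hilbert space. For Gaussian process regression, $O(k\log(1/\varepsilon))$ labels match, up to a constant factor and an additive $\varepsilon$, the best $k$ measurements made with knowledge of the kernel. For kernel regression with adversarial noise and ridge parameter $\lambda$, competing with every radial kernel of statistical dimension at most $s$ takes $s\log(1/(s\lambda))$ labels, up to a factor of order $(\log\log(1/\lambda))^3$. Lower bounds on the real line match both rates, apart from this last factor. The upper bounds involve neither the dimension nor a range of bandwidths, and they are attained by one least-squares fit that never identifies the kernel. The main tool is a dimension-free trace inequality between Gaussian kernels of different bandwidths.

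## 1 Introduction

This paper asks how many labels kernel regression needs when the sampling locations must be chosen without knowing the kernel. There are two versions of the question. In *universal sampling*, the kernel is disclosed after the labels have been collected. In *kernel selection*, it is never disclosed, and the learner must compete with the best kernel in a family.

If the kernel is known in advance, a number of labels proportional to its statistical dimension suffices. The sampling distribution that achieves this is computed from the kernel's eigenfunctions. In practice, however, the bandwidth, amplitude and smoothness of the kernel are fitted to the labels, so the eigenfunctions are unavailable when they are needed.

Avron et al. (2019) showed that, for uniformly distributed inputs on an interval, one design is nearly optimal for all stationary kernels. They left open the extension to higher dimensions, including the high-dimensional Gaussian process models of machine learning. Meyer and Musco (2020) posed the corresponding kernel selection problem and solved it for finite and certain parametric families, again on an interval.

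We answer both questions for radial kernels, in every dimension and for arbitrary input distributions. Not knowing the kernel costs one logarithmic factor. This is exact for Gaussian processes, and exact up to iterated logarithms for worst-case targets. We also show that no comparable result is possible for all stationary kernels or for anisotropic Gaussian kernels.

### 1.1 Related Works

#### 1.1.1 Universal Sampling

For a known $m$-dimensional function space, $O(m)$ labels give a constant-factor approximation under any input distribution (Chen and Price, 2019; Dolbeault and Cohen, 2022). Applied to the leading eigenspace of a known kernel of statistical dimension $s$, this gives $O(s)$ labels.

The universal design of Avron et al. (2019) uses $O(s\log^2 s)$ labels. Its analysis bounds the leverage scores of sparse exponential sums under the uniform measure. Erdélyi, Musco and Musco (2020) proved such bounds for the Gaussian and Laplace densities on the line. They noted that multivariate versions would probably be exponential in the dimension. Recent work on Fourier-sparse and multiband signals (Cai et al., 2026; Zhang, 2026) also concerns one-dimensional inputs.

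These arguments use the geometry of a particular input distribution. Ours compares kernels with one another and makes no assumption on the distribution.

#### 1.1.2 Kernel Selection

Learning a Gaussian bandwidth, or a mixture of bandwidths, is a classical problem for independent labelled data (Micchelli and Pontil, 2005; Ying and Zhou, 2007). Meyer and Musco (2020) considered chosen inputs and adversarial noise. They showed that $O(s\log(sN))$ labels suffice to compete with $N$ stationary kernels on an interval. They treated infinite families by placing a net on a bounded range of hyperparameters.

Nets are less useful in high dimensions. For $G_t(x,x')=e^{-t|x-x'|^2}$ on $\mathbb R^d$ and $0<u\le t$, the standard comparison is
$$G_u\preceq (t/u)^{d/2}\,G_t \tag{1.1}$$
(Steinwart, Hush and Scovel, 2006). A net built from (1.1) contains about $d\log(t_{\max}/t_{\min})$ bandwidths. It gives nothing if the dimension or the range of bandwidths is infinite. We replace (1.1) by an inequality in which neither appears.

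### 1.2 Problem Formulation

Let $\mathcal X$ be a separable real Hilbert space, of finite or infinite dimension, with norm $|\cdot|$. Let $P$ be any Borel probability measure on $\mathcal X$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2(P)$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. The letters $C$ and $c$ denote positive absolute constants.

**Definition 1.1 (Radial kernels).** The class $\mathcal R$ consists of the kernels
$$K=\int_{[0,\infty)}G_t\,d\nu(t),\qquad G_t(x,x')=e^{-t|x-x'|^2},$$
where $\nu$ is a probability measure. We call $t$ the bandwidth parameter.

By Schoenberg (1938), these are exactly the continuous functions of distance that equal $1$ at zero and are positive semidefinite in every dimension. They include all Gaussian, Laplace, Matérn and inverse multiquadric kernels.

We write $\mathcal H_K$ for the reproducing kernel Hilbert space (RKHS) of $K$, with norm $\|\cdot\|_K$. The letter $K$ also denotes the integral operator on $L^2(P)$. It has trace $1$ and eigenvalues $\mu_1\ge\mu_2\ge\cdots\ge0$. Its *eigenvalue tail*, *statistical dimension* and *information gain* are
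$$e_k(K)=\sum_{i>k}\mu_i,\qquad s_\lambda(K)=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad \gamma_\lambda(K)=\sum_i\log\Big(1+\frac{\mu_i}{\lambda}\Big).$$

A *learner* knows $P$ and may be randomized. It evaluates an unknown square-integrable function $y$ at no more than $n$ points and returns a function $\widehat y$. Its queries cannot depend on the kernel. It is *nonadaptive* if they do not depend on earlier labels either.

**Definition 1.2 (Accuracy).** Let $A\ge1$.

(i) **Average case.** A learner is *$A$-accurate for $(k,\varepsilon)$* if
$$\mathbb E\|\widehat y-y\|^2\le A\big(\mathbb E\|y-f\|^2+e_k(K)+\varepsilon\big) \tag{1.2}$$
for every $K\in\mathcal R$, every centered Gaussian process $f$ with covariance $K$, and every random function $y$. The pair $(f,y)$ is independent of the learner's randomness.

(ii) **Worst case.** A learner is *$A$-accurate for $(s,\lambda)$* if
$$\mathbb E\|\widehat y-y\|^2\le A\big(\|y-f\|^2+\lambda\|f\|_K^2\big) \tag{1.3}$$
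for every $K\in\mathcal R$ with $s_\lambda(K)\le s$, every $f\in\mathcal H_K$, and every $y$.

In both cases $y-f$ is arbitrary noise, and the triangle inequality gives a bound of the same form for $\widehat y-f$. The benchmark $e_k(K)$ is the least mean squared error attainable from $k$ noiseless linear measurements of $f$ when $K$ is known (Ritter, 2000). Condition (1.3) is the guarantee studied by Avron et al. and by Meyer and Musco, stated in expectation.

### 1.3 Main Contributions

The first contribution is structural. For every $P$, one low-dimensional subspace of $L^2(P)$ can stand in for the leading eigenspaces of all radial kernels at once (Theorem 3.1). This holds although the operators need not commute and the family has infinitely many parameters.

The second contribution is the label complexity. Over all input distributions, it is $\Theta(k\log(1/\varepsilon))$ for nonadaptive learners in the average case. In the worst case it is $s\log(1/(s\lambda))$ up to iterated logarithms, even for adaptive learners (Theorems 4.1 and 5.1). The upper bounds never use the kernel, while the lower bounds allow it to be disclosed after the last query. They therefore apply to universal sampling and kernel selection alike.

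### 1.4 Organization

Section 2 describes three applications. Sections 3, 4 and 5 contain the subspace theorem, the label bounds and the lower bounds. Section 6 explains the method, and Section 7 concludes. Appendices A and B prove the supporting lemmas and the main results.

## 2 Motivations

**Example 1: Pool-Based Regression.** Let $P$ be uniform on a pool of unlabelled, high-dimensional feature vectors. A small part of the pool is sent for labelling. The analyst then compares Gaussian and Matérn models over many hyperparameter values. Guarantee (1.3) says that the labels are adequate for whichever model of statistical dimension at most $s$ turns out to be best.

**Example 2: Sensor Placement.** A random field is to be monitored on an irregular region, with $P$ describing where accuracy matters. Sensors are installed before the covariance can be estimated. Guarantee (1.2) compares the resulting network with the best $k$ measurements for the true covariance.

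**Example 3: Functional and Distributional Inputs.** Curves can be viewed as points of $L^2[0,1]$, and probability measures as points of an RKHS through their mean embeddings. Radial kernels on these spaces are standard models for nonlinear regression. Here the input dimension is infinite, so only dimension-free bounds are informative.

## 3 Main Results I: A Common Subspace for All Radial Kernels

The following theorem is proved in Appendix B.1.

**Theorem 3.1 (Common subspace).** Let $P$ be arbitrary, $k\in\mathbb N$, $0<\varepsilon\le1/2$ and $L=\lceil\log_2(1/\varepsilon)\rceil$.

(i) **Average case.** There is a subspace $V\subset L^2(P)$ with $\dim V\le 2kL$ such that
$$\operatorname{tr}\big[(I-\Pi_V)K\big]\le 8e_k(K)+4\varepsilon\qquad\text{for all }K\in\mathcal R.$$

(ii) **Worst case.** There is a subspace $V\subset L^2(P)$ with
$$\dim V\le CkL\big(\log\log(8k/\varepsilon)\big)^3$$
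such that
$$\operatorname{dist}(f,V)^2\le 114\,\frac{e_k(K)+\varepsilon}{k}\,\|f\|_K^2\qquad\text{for all }K\in\mathcal R,\ f\in\mathcal H_K.$$

The left side in (i) is the mean squared distance from $V$ of a centered process with covariance $K$. Thus $V$ represents every radial process about as well as the first $k$ terms of its own Karhunen–Loève expansion.

Part (ii) gains a further factor $1/k$. The quantity $e_k(K)/k$ is the familiar bound on the squared sampling error for the unit ball of a single, known RKHS (Dolbeault, Krieg and Ullrich, 2023).

## 4 Main Results II: Learning without Knowing the Kernel

Weighted least squares on the subspaces of Theorem 3.1 gives the next two results. They are proved in Appendix B.2.

**Theorem 4.1 (Upper bounds).** There is an absolute constant $A$ such that the following hold for every $P$.

(i) **Average case.** For $k\in\mathbb N$ and $0<\varepsilon\le1/2$, some learner is $A$-accurate for $(k,\varepsilon)$ with
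$$n\le Ck\log(1/\varepsilon).$$

(ii) **Worst case.** For $s\ge1$ and $0<s\lambda\le1/2$, some learner is $A$-accurate for $(s,\lambda)$ with
$$n\le Cs\,\log\frac1{s\lambda}\,\Big(\log\log\frac8\lambda\Big)^3.$$

Both learners are nonadaptive, and neither is told the kernel.

For polynomially decaying eigenvalues, the label budget is the only parameter that has to be supplied.

**Corollary 4.2 (Adaptive rates).** For every $P$ and every $n\ge C$, there is a nonadaptive learner using at most $n$ labels with the following property. If $K\in\mathcal R$ has eigenvalues $\mu_i\le Bi^{-\alpha}$ with $\alpha>1$, then for all $f\in\mathcal H_K$ and all $y$,
$$\mathbb E\|\widehat y-y\|^2\le C\|y-f\|^2+C_{\alpha,B}\Big(\frac{\log n\,(\log\log n)^4}{n}\Big)^{\alpha}\|f\|_K^2 .$$
The constant $C_{\alpha,B}$ depends only on $\alpha$ and $B$.

### 4.1 Comparison with Existing Results

Table 1 lists label bounds for guarantees of the form (1.3), in expectation or with constant probability.

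**Table 1.** Labels sufficient for kernels of statistical dimension at most $s$.

| Result | Input distribution | Kernels | Kernel needed | Labels |
|---|---|---|---|---|
| Chen and Price (2019) | arbitrary | one | before sampling | $O(s)$ |
| Avron et al. (2019) | uniform on an interval | stationary | after sampling | $O(s\log^2s)$ |
| Erdélyi et al. (2020) | Gaussian or Laplace on $\mathbb R$ | stationary | after sampling | $\operatorname{poly}(s)$ |
| Meyer and Musco (2020) | uniform on an interval | $N$ stationary kernels | never | $O(s\log(sN))$ |
| Theorem 4.1(ii) | arbitrary, any dimension | all of $\mathcal R$ | never | $O\big(s\log\frac1{s\lambda}(\log\log\frac8\lambda)^3\big)$ |

The results on an interval also cover kernels outside $\mathcal R$, and their bounds have no separate dependence on $\lambda$. Theorem 4.1 does not supersede them in that setting. The next section shows that neither feature can be retained for general $P$.

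## 5 Main Results III: Lower Bounds

The results of this section hold even if $K$ is disclosed after the last query. They are proved in Appendix B.3.

**Theorem 5.1 (The logarithm is necessary).** Let $A\ge1$ and $\beta=16A+1$.

(i) **Average case.** If $k\ge2$ and $0<\varepsilon\le\beta^{-4}$, there is a distribution on $\mathbb R$ for which every nonadaptive learner that is $A$-accurate for $(k,\varepsilon)$ has
$$n\ge \frac k{16}\log_\beta\frac1\varepsilon .$$

(ii) **Worst case.** If $s\ge4$ and $0<s\lambda\le\beta^{-4}$, there is a distribution on $\mathbb R$ for which every learner, adaptive or not, that is $A$-accurate for $(s,\lambda)$ has
$$n\ge\frac s{16}\log_\beta\frac1{s\lambda}.$$

The proof uses only Gaussian kernels and their mixtures with a constant. In the worst case over $P$, selecting among all radial kernels on a Hilbert space is therefore hardly more expensive than tuning one amplitude and one bandwidth on the line.

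For two other natural families, the logarithmic overhead becomes polynomial.

**Proposition 5.2 (Beyond radial kernels).** Let $A\ge1$ and $N=\lfloor1/(8A\lambda)\rfloor\ge1$. In Definition 1.2(ii), replace $\mathcal R$ by either

(a) all continuous stationary kernels on $\mathbb R$ with $K(x,x)=1$, or

(b) the kernels $\exp(-\sum_it_i(x_i-x_i')^2)$ on $\mathbb R^N$, with $t_i\ge0$.

Then for some $P$, every learner that is $A$-accurate for $(3,\lambda)$ has $n\ge3N/4$.

## 6 Overview of Method and Proof Strategy

The functional $e_k$ is concave. It is therefore enough to prove Theorem 3.1 for all the Gaussian kernels $G_t$ simultaneously, and then integrate over $t$. The proof has three parts:

1. a trace inequality that compares two bandwidths;
2. a bound on the quadratic forms $q_v(t):=\langle v,G_tv\rangle$ that is uniform over an interval of bandwidths;
3. a division of all bandwidths into $O(L)$ intervals according to the size of $e_k(G_t)$.

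The lemmas below are proved in Appendix A.

### 6.1 Comparing Two Bandwidths

Increasing $t$ amounts to averaging $G_t$ over conjugations by random phases. We apply half of this averaging to each of the two kernels being compared.

**Lemma 6.1 (Trace comparison).** The functions $e_k(G_t)$, $s_\lambda(G_t)$ and $\gamma_\lambda(G_t)$ are continuous and nondecreasing in $t$. Moreover, for $0\le u\le t$ and $\lambda>0$,
$$\operatorname{tr}\big[(G_t+\lambda)^{-1}G_u\big]\le s_\lambda\big(G_{(t+u)/2}\big)\le s_\lambda(G_t). \tag{6.1}$$

Inequality (1.1) would give (6.1) only with an extra factor $(t/u)^{d/2}$ on the right. For matrices, the monotonicity statements follow from the majorization theorem of Bapat and Sunder (1985). For finitely supported $P$, the limiting case $u=0$, $\lambda\to0$ of (6.1) is an instance of the Schur product inequality of Vybíral (2020).

Lemma 6.1 suffices for Theorem 3.1(i). Part (ii) needs more, because the few directions in which $G_u$ is large may change with $u$.

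### 6.2 Controlling an Interval of Bandwidths

We treat three ranges of scales. Nearby bandwidths are controlled by finitely many point evaluations of $q_v$, through a standard norming-set argument.

**Lemma 6.2 (Nearby bandwidths).** Let $r\in\mathbb N$, and let $J\subset\mathbb R$ be a compact interval of length at most $1$. Let $Z$ consist of $2r^2+1$ equally spaced points of $J$, including its endpoints. For every unit vector $v$,
$$\max_{\theta\in J}q_v(e^\theta)\le2\max_{\theta\in Z}q_v(e^\theta)+3\pi^{-r}.$$

A finite list of bandwidths is handled by dyadic chaining, as in the Rademacher–Menshov theorem. By (6.1), each link in the chain can be charged to an increment of the information gain.

**Lemma 6.3 (Finitely many bandwidths).** Let $\lambda>0$, $R\in\mathbb N$ and $u_0\ge u_1\ge\dots\ge u_N\ge0$, with $N<2^R$. There is a subspace $E$ with
$$\dim E\le4R^3\big(\gamma_\lambda(G_{u_0})-\gamma_\lambda(G_{u_N})\big)$$
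such that $q_v(u_i)\le3(q_v(u_0)+\lambda)$ for all $i$ and all unit vectors $v\perp E$.

Widely separated bandwidths cost only a constant factor, however many there are.

**Lemma 6.4 (Separated bandwidths).** Let $0<\lambda\le1$, $b>0$ and $\tau_m=(\lambda^3/4)^m\,b$. There is a subspace $E$ with $\dim E\le10\,s_\lambda(G_b)$ such that $q_v(\tau_m)\le8\lambda$ for all $m\ge0$ and all unit vectors $v\perp E$.

The idea of treating separated scales and bounded windows by different arguments comes from the theory of maximal functions (Stein and Strömberg, 1983; Naor and Tao, 2010). The proof of Lemma 6.4 is an operator analogue of the greedy covering arguments used there. Together, the three lemmas give the following statement.

**Proposition 6.5 (One interval).** Let $0<\lambda\le1$, $0\le a\le b$ and $b>0$. There is a subspace $E$ with
$$\dim E\le10\,s_\lambda(G_b)+C\big(\log\log(16/\lambda)\big)^3\big(\gamma_\lambda(G_b)-\gamma_\lambda(G_a)\big)$$
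such that $q_v(t)\le57\lambda$ for all $t\in[a,b]$ and all unit vectors $v\perp E$.

### 6.3 Summing over Accuracy Levels

We apply Proposition 6.5 with $\lambda=2^{-j}/k$ on the interval where $e_k(G_t)\approx2^{-j}$. A single interval may involve an information gain of order $kL$. The increments telescope, however, so their total over all intervals is still $O(kL)$. This is why only one factor $L$ appears in Theorem 3.1(ii).

## 7 Remarks, Conclusions and Future Work

For every input distribution, all radial kernels share a nearly optimal approximation space. One design and one least-squares fit then compete with the entire class. The overhead is logarithmic in the accuracy and does not depend on the dimension.

Three questions remain. First, we do not know whether the factor $(\log\log(8/\lambda))^3$ in the worst-case bound can be removed. Second, the learner is assumed to know $P$, as in pool-based learning and experimental design. We have not studied the number of unlabelled samples or the running time needed to construct $V$. Third, Proposition 5.2(b) rules out one bandwidth per coordinate in high dimensions. It leaves open the case of a fixed number of bandwidths, as in space–time models.

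# Appendix

## A Proof of Supporting Lemmas

We work in complex $L^2(P)$. Every operator used to define a subspace commutes with complex conjugation, so all subspaces constructed below are spanned by real functions. We write $w\otimes w$ for the operator with kernel $w(x)\overline{w(x')}$ and $[B,U]=BU-UB$. Note that $G_0=\mathbf 1\otimes\mathbf 1$.

### A.1 Random Phases and the Trace Comparison

Let $x_1,x_2,\dots$ be the coordinates of $x\in\mathcal X$ in an orthonormal basis. Put $W(x)=\sum_ig_ix_i$, with independent standard normal $g_i$. By Fubini's theorem, almost surely this series converges for $P$-almost every $x$. Let $U_t$ be the unitary operator of multiplication by $\exp(\mathrm i\sqrt{2t}\,W)$, and define
$$\mathcal S_t(B)=\mathbb E\,[U_tBU_t^*].$$
We use four properties of this map.

**(S1)** It preserves the operator order, the identity and the trace.

**(S2)** For bounded $B'$ and trace-class $B$, we have $\operatorname{tr}[\mathcal S_t(B')B]=\operatorname{tr}[B'\mathcal S_t(B)]$. This holds because $U_t^*$ has the same law as $U_t$.

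**(S3)** It multiplies the kernel of a Hilbert–Schmidt operator by $\mathbb E\,e^{\mathrm i\sqrt{2t}(W(x)-W(x'))}=G_t(x,x')$. Hence
$$\mathcal S_t(G_u)=G_{t+u},\qquad G_t=\mathbb E\,[U_t\mathbf 1\otimes U_t\mathbf 1].$$

**(S4)** For Hilbert–Schmidt $B$ and $t,\tau>0$,
$$\mathbb E\,\big\|[\mathcal S_t(B),U_\tau]\big\|_{\mathrm{HS}}^2\le\frac\tau t\,\|B\|_{\mathrm{HS}}^2 .$$
Indeed, with $D=|x-x'|^2$, the left side equals
$$\iint|B(x,x')|^2\,e^{-2tD}\cdot2(1-e^{-\tau D})\,dP(x)\,dP(x'),$$
and $2(1-e^{-\tau D})e^{-2tD}\le2\tau De^{-2tD}\le\tau/t$.

**Proof of Lemma 6.1.** By (S3) and dominated convergence, $t\mapsto G_t$ is continuous in trace norm. The functionals $e_k$, $s_\lambda$ and $\gamma_\lambda$ are trace-norm continuous and unitarily invariant on positive trace-class operators.

They are also concave. For $e_k$ this follows from
$$e_k(K)=\min_{\dim V\le k}\operatorname{tr}[(I-\Pi_V)K], \tag{A.1}$$
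and the other two are traces of concave functions. If $F$ is any of the three, Jensen's inequality gives
$$F(G_{u+h})=F(\mathbb E\,U_hG_uU_h^*)\ge F(G_u).$$

For (6.1), put $h=(t-u)/2$ and $m=(t+u)/2$. Then $G_t+\lambda=\mathcal S_h(G_m+\lambda)$. For positive invertible $B$,
$$\langle v,B^{-1}v\rangle=\sup_w\big(2\operatorname{Re}\langle v,w\rangle-\langle w,Bw\rangle\big),$$
which is a convex function of $B$. Therefore
$$(G_t+\lambda)^{-1}\preceq\mathcal S_h\big((G_m+\lambda)^{-1}\big).$$
Taking the trace against $G_u\succeq0$ and using (S2) and (S3), we obtain
$$\operatorname{tr}[(G_t+\lambda)^{-1}G_u]\le\operatorname{tr}[(G_m+\lambda)^{-1}\mathcal S_h(G_u)]=\operatorname{tr}[(G_m+\lambda)^{-1}G_m]=s_\lambda(G_m).$$
Monotonicity gives the last inequality in (6.1). ∎

### A.2 Nearby Bandwidths

**Proof of Lemma 6.2.** Assume $|J|>0$, since otherwise there is nothing to prove. The function
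$$g(\theta)=\iint\overline{v(x)}\,v(x')\exp\big(-e^\theta|x-x'|^2\big)\,dP(x)\,dP(x')$$
equals $q_v(e^\theta)$ for real $\theta$. It is analytic in the strip $|\operatorname{Im}\theta|<\pi/2$, where $|g|\le\|v\|_{L^1(P)}^2\le1$.

Let $p$ be its Taylor polynomial of degree $r$ at the midpoint of $J$. Cauchy's estimates give
$$\max_J|g-p|\le\sum_{i>r}\pi^{-i}\le\pi^{-r}.$$
Markov's inequality for polynomials gives $\max_J|p'|\le2r^2|J|^{-1}\max_J|p|$. Every point of $J$ is within $|J|/(4r^2)$ of $Z$, so $\max_J|p|\le\max_Z|p|+\frac12\max_J|p|$. It follows that
$$\max_J|g|\le2\max_Z|p|+\pi^{-r}\le2\max_Z|g|+3\pi^{-r}.\qquad∎$$

### A.3 Finitely Many Bandwidths

**Proof of Lemma 6.3.** First consider one pair $u\le t$. Put $B_t=G_t+\lambda$ and $X=B_t^{-1/2}B_uB_t^{-1/2}$. The operator $X$ is positive and invertible, and $X-I$ is trace class. Let $\chi_i$ be its eigenvalues. By (6.1),
$$\sum_i(\chi_i-1)=\operatorname{tr}[B_t^{-1}(G_u-G_t)]\le0.$$
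Multiplicativity of the Fredholm determinant gives $\sum_i\log\chi_i=\gamma_\lambda(G_u)-\gamma_\lambda(G_t)$. Hence
$$\sum_i(\chi_i-1-\log\chi_i)\le\gamma_\lambda(G_t)-\gamma_\lambda(G_u).$$

Every summand is nonnegative. A summand with $\chi_i>1+1/R$ is at least $\int_0^{1/R}\frac{z}{1+z}\,dz\ge1/(4R^2)$. Let $F$ be the span of the corresponding eigenvectors, and put $E(u,t)=B_t^{1/2}F$. Then
$$\dim E(u,t)\le4R^2\big(\gamma_\lambda(G_t)-\gamma_\lambda(G_u)\big). \tag{A.2}$$
If $v$ is a unit vector orthogonal to $E(u,t)$, then $B_t^{1/2}v\perp F$, and so
$$q_v(u)+\lambda\le(1+1/R)\,(q_v(t)+\lambda). \tag{A.3}$$

For $1\le i\le N$, let $2^{a(i)}$ be the largest power of two dividing $i$, and put $i'=i-2^{a(i)}$. Define $E=\sum_iE(u_i,u_{i'})$. For each $a\in\{0,\dots,R-1\}$, the index intervals $[i',i]$ with $a(i)=a$ are disjoint. Monotonicity of $\gamma_\lambda(G_t)$ and (A.2) therefore give the stated bound on $\dim E$.

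The map $i\mapsto i'$ reaches $0$ in at most $R$ steps. Iterating (A.3) and using $(1+1/R)^R<3$ completes the proof. ∎

### A.4 Separated Bandwidths

**Proof of Lemma 6.4.** Write $s=s_\lambda(G_b)$ and $\eta=\lambda^3/4$. Start from $M_1=\lambda(G_b+\lambda)^{-1}$. Given $M_m$, define
$$w_m=M_m\mathbf 1,\qquad \Gamma_m=\mathcal S_{\tau_m}(w_m\otimes w_m).$$
Let $F_m$ be the span of the eigenvectors of $\Gamma_m$ with eigenvalue greater than $\lambda$, and let $n_m=\dim F_m$. Put
$$H_m=\mathcal S_{\tau_m}(\Pi_{F_m}),\qquad M_{m+1}=(I-\tfrac12H_m)M_m .$$
By (S1), $0\preceq H_m\preceq I$ and $\operatorname{tr}H_m=n_m$. Thus every $M_m$ is an invertible contraction. Since $\operatorname{tr}\Gamma_m=\|w_m\|^2\le1$, we also have $n_m\le1/\lambda$.

*Step 1: few directions are selected.* By (6.1) with $u=0$,
$$\|w_1\|^2\le\langle\mathbf 1,M_1\mathbf 1\rangle\le\lambda s.$$
By (S2), $\langle w_m,H_mw_m\rangle=\operatorname{tr}[\Pi_{F_m}\Gamma_m]\ge\lambda n_m$. Since $(I-\frac12H_m)^2\preceq I-\frac12H_m$, it follows that
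$$\|w_{m+1}\|^2\le\|w_m\|^2-\tfrac12\lambda n_m.$$
Hence $\sum_mn_m\le2s$. In particular, the sequence $M_m$ is eventually constant.

*Step 2: the contractions shrink few directions.* Put $Q_m=M_m^*M_m$, and let $Q$ be its eventual value. The sequence is decreasing, because
$$Q_m-Q_{m+1}=M_m^*(H_m-\tfrac14H_m^2)M_m\succeq0.$$
This difference has trace at most $n_m$. Also $\operatorname{tr}(I-Q_1)\le2\operatorname{tr}(I-M_1)=2s$. Thus $\operatorname{tr}(I-Q)\le4s$.

Let $F$ be the span of the eigenvectors of $Q$ with eigenvalue below $1/2$. Then $\dim F\le8s$. Since $Q_m\succeq Q$, every unit vector $v\perp F$ satisfies
$$\langle v,Q_m^{-1}v\rangle\le\langle v,Q^{-1}v\rangle\le2\qquad(m\ge1). \tag{A.4}$$

*Step 3: $M_m$ almost commutes with $U=U_{\tau_m}$.* We have $[M_1,U]=-\lambda^{-1}M_1[G_b,U]M_1$. Since $M_m$ is a product of contractions,
$$\|[M_m,U]\|_{\mathrm{op}}\le\lambda^{-1}\|[G_b,U]\|_{\mathrm{HS}}+\tfrac12\sum_{i=1}^{m-1}\|[H_i,U]\|_{\mathrm{HS}} .$$
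Apply (S4) to $G_b=\mathcal S_b(G_0)$ and to each $H_i$, noting that $\|G_0\|_{\mathrm{HS}}=1$ and $\|\Pi_{F_i}\|_{\mathrm{HS}}=\sqrt{n_i}\le\lambda^{-1}$. Minkowski's inequality gives
$$\big(\mathbb E\|[M_m,U]\|_{\mathrm{op}}^2\big)^{1/2}\le\lambda^{-1}\sum_{i=0}^{m-1}\eta^{(m-i)/2}\le\frac{2\sqrt\eta}{\lambda}=\sqrt\lambda . \tag{A.5}$$

*Step 4: conclusion.* Let $E=F+\sum_{m\ge1}M_m^{-1}F_m$, so that $\dim E\le10s$. Fix a unit vector $v\perp E$ and $m\ge1$, and write $v=M_m^*h$. Then $h\perp F_m$, and $\|h\|^2=\langle v,Q_m^{-1}v\rangle\le2$ by (A.4). Using (S3) and (A.5),
$$
\begin{aligned}
q_v(\tau_m)=\mathbb E\,|\langle h,M_mU\mathbf 1\rangle|^2
&\le2\,\mathbb E\,|\langle h,Uw_m\rangle|^2+2\lambda\|h\|^2\\
&=2\langle h,\Gamma_mh\rangle+2\lambda\|h\|^2\le4\lambda\|h\|^2\le8\lambda .
\end{aligned}
$$
For $m=0$, we have $G_b\preceq\lambda M_1^{-1}\preceq\lambda Q_1^{-1}$, so $q_v(b)\le2\lambda$ by (A.4). ∎

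### A.5 One Interval of Bandwidths

**Proof of Proposition 6.5.** Take $\tau_m$ as in Lemma 6.4. The windows $[\max(a,\tau_{m+1}),\tau_m]$, for those $m$ with $\tau_m\ge a$, have disjoint interiors and cover $[a,b]\setminus\{0\}$.

Let $r=\lceil\log(4/\lambda)\rceil$, so that $\pi^{-r}\le\lambda$. In the variable $\theta=\log t$, each window has length at most $\log(4/\lambda^3)\le3r$. Divide it into $3r$ equal intervals, and place the nodes of Lemma 6.2 in each. This gives at most $6r^3+1$ nodes in the window, the largest being $\tau_m$.

Apply Lemma 6.3 to the nodes of each window, with
$$R=\lceil\log_2(6r^3+1)\rceil\le C\log\log(16/\lambda).$$
Let $E$ be the sum of the resulting subspaces and the subspace from Lemma 6.4. The increments of $\gamma_\lambda$ over the windows sum to at most $\gamma_\lambda(G_b)-\gamma_\lambda(G_a)$, which gives the dimension bound.

For a unit vector $v\perp E$, Lemma 6.4 gives $q_v(\tau_m)\le8\lambda$. Lemma 6.3 then gives $q_v\le27\lambda$ at every node, and Lemma 6.2 gives $q_v\le57\lambda$ on every window. If $a=0$, the bound extends to $t=0$ by continuity. ∎

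## B Proof of Main Results

### B.1 The Common Subspace

We first treat $t\in[0,T]$, with bounds independent of $T$, and then let $T\to\infty$ by means of the following fact.

**Lemma B.1.** Let $(V_T)_{T\in\mathbb N}$ be subspaces of dimension at most $m$. There are a subsequence and a subspace $V$ with $\dim V\le m$ such that, along the subsequence,
$$\operatorname{dist}(g,V)\le\lim_T\operatorname{dist}(g,V_T)\qquad\text{for all }g\in L^2(P).$$

**Proof.** Choose an orthonormal basis of each $V_T$ and pad it with zeros to length $m$. Pass to a subsequence along which these vectors converge weakly to $v_1,\dots,v_m$, and let $V$ be the span of the limits. Then
$$\|\Pi_{V_T}g\|^2\to b(g):=\sum_i|\langle v_i,g\rangle|^2,$$
so $b(g)\le\|g\|^2$ for all $g$. Consequently $b(g)=b(\Pi_Vg)\le\|\Pi_Vg\|^2$, which is the claim. ∎

**Proof of Theorem 3.1.** Fix $T\in\mathbb N$. For $0\le j\le L$, put
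$$t_j=\max\{t\in[0,T]:e_k(G_t)\le2^{-j}\},\qquad\lambda_j=2^{-j}/k.$$
Since $e_k(G_0)=0$ and $e_k\le1$, Lemma 6.1 shows that $T=t_0\ge t_1\ge\dots\ge t_L>0$. Set $t_{L+1}=0$. For $0\le j\le L$,
$$s_{\lambda_j}(G_{t_j})\le k+e_k(G_{t_j})/\lambda_j\le2k. \tag{B.1}$$

Given $t\in[0,T]$, let $j=j(t)$ be the largest index $j\le L$ with $t\le t_j$. Then $t\in[t_{j+1},t_j]$. Either $j=L$ or $e_k(G_t)>2^{-j-1}$, so
$$2^{-j(t)}\le2e_k(G_t)+\varepsilon. \tag{B.2}$$
Finally, (A.1) implies that for $K=\int G_t\,d\nu(t)$,
$$\int e_k(G_t)\,d\nu(t)\le e_k(K). \tag{B.3}$$

**Average case.** For $1\le j\le L$, let $E_j$ be the span of the eigenvectors of $G_{t_j}$ with eigenvalue greater than $\lambda_j$. Since $e_k(G_{t_j})\le k\lambda_j$, we have $\dim E_j\le2k$. Moreover,
$$I-\Pi_{E_j}\preceq2\lambda_j(G_{t_j}+\lambda_j)^{-1}.$$
For $t\le t_j$, inequalities (6.1) and (B.1) give
$$\operatorname{tr}[(I-\Pi_{E_j})G_t]\le4k\lambda_j=4\cdot2^{-j}.$$
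For $j=0$ the same bound holds with $E_0=\{0\}$. By (B.2), the space $V_T=\sum_jE_j$ has dimension at most $2kL$ and satisfies
$$\operatorname{tr}[(I-\Pi_{V_T})G_t]\le8e_k(G_t)+4\varepsilon\qquad(0\le t\le T).$$

By (S3), the left side equals $\mathbb E\operatorname{dist}(U_t\mathbf 1,V_T)^2$. Lemma B.1 and dominated convergence yield one space $V$ for which the bound holds for all $t\ge0$. Integrating against $\nu$ and using (B.3) proves (i).

**Worst case.** For $0\le j\le L$, apply Proposition 6.5 to $[t_{j+1},t_j]$ with $\lambda=\lambda_j$. Let $V_T$ be the sum of the resulting subspaces.

For any kernel with eigenvalues $\mu_i$,
$$\gamma_\lambda-\gamma_{2\lambda}=\sum_i\log\Big(1+\frac{\mu_i}{\mu_i+2\lambda}\Big)\le s_\lambda .$$
Also $\gamma_{\lambda_0}(G_{t_0})\le1/\lambda_0=k$. Regrouping the terms and using (B.1), we find
$$
\begin{aligned}
\sum_{j=0}^L\big(\gamma_{\lambda_j}(G_{t_j})-\gamma_{\lambda_j}(G_{t_{j+1}})\big)
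&\le\gamma_{\lambda_0}(G_{t_0})+\sum_{j=1}^L\big(\gamma_{\lambda_j}(G_{t_j})-\gamma_{2\lambda_j}(G_{t_j})\big)\\
&\le k+2kL .
\end{aligned}
$$
Since $\lambda_j\ge\varepsilon/(2k)$, this and (B.1) give $\dim V_T\le CkL(\log\log(8k/\varepsilon))^3$.

By Proposition 6.5 and (B.2), for $0\le t\le T$,
$$\sup_{v\perp V_T,\ \|v\|\le1}q_v(t)\le114\,\frac{e_k(G_t)+\varepsilon}{k}.$$
The left side equals $\sup_{\|g\|\le1}\operatorname{dist}(G_t^{1/2}g,V_T)^2$. Lemma B.1 therefore yields one space $V$ for which the bound holds for all $t\ge0$. Integrating against $\nu$ and using (B.3), we get
$$\langle v,Kv\rangle\le114\,\frac{e_k(K)+\varepsilon}{k}\qquad(v\perp V,\ \|v\|\le1).$$
For $f\in\mathcal H_K$, the reproducing property gives $|\langle f,v\rangle|^2\le\|f\|_K^2\langle v,Kv\rangle$. Taking the supremum over these $v$ proves (ii). ∎

### B.2 Upper Bounds on the Number of Labels

We use the following published result.

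**Theorem B.2 (Dolbeault and Cohen, 2022).** There is an absolute constant $C_0$ with the following property. For every $m$-dimensional subspace $V\subset L^2(P)$, there are a random set of at most $C_0m$ points and a reconstruction rule, both depending only on $V$ and $P$, such that the reconstruction $\widehat y$ from the values of $y$ at these points satisfies
$$\mathbb E\|\widehat y-y\|^2\le C_0\operatorname{dist}(y,V)^2\qquad\text{for every }y\in L^2(P).$$

This statement involves only the measure space, so the dimension of $\mathcal X$ plays no role. It implies, for any $f$,
$$\mathbb E\|\widehat y-y\|^2\le2C_0\|y-f\|^2+2C_0\operatorname{dist}(f,V)^2. \tag{B.4}$$

**Proof of Theorem 4.1.** For (i), take $V$ from Theorem 3.1(i). Apply (B.4) conditionally on $(f,y)$, and use $\mathbb E\operatorname{dist}(f,V)^2=\operatorname{tr}[(I-\Pi_V)K]$.

For (ii), take $V$ from Theorem 3.1(ii) with $k=\lceil2s\rceil$ and $\varepsilon=s\lambda$. Since $k/\varepsilon\le3/\lambda$, its dimension has the required order.

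Suppose $s_\lambda(K)\le s$. At most $2s$ eigenvalues of $K$ are as large as $\lambda$, so $\mu_i\le2\lambda\mu_i/(\mu_i+\lambda)$ for $i>k$. Thus $e_k(K)\le2s\lambda$ and $(e_k(K)+\varepsilon)/k\le2\lambda$. Now (B.4) gives (1.3). ∎

**Proof of Corollary 4.2.** Use Theorem 3.1(ii) with
$$\varepsilon=n^{-\log\log n},\qquad k=\Big\lfloor\frac{cn}{\log n\,(\log\log n)^4}\Big\rfloor .$$
For a small absolute constant $c$ and large $n$, we have $k\ge1$ and $C_0\dim V\le n$. The eigenvalue assumption gives $e_k(K)/k\le Bk^{-\alpha}/(\alpha-1)$. Moreover, $\varepsilon n^{\alpha}$ is bounded by a constant depending only on $\alpha$. The claim follows from (B.4). ∎

### B.3 Lower Bounds on the Number of Labels

**Lemma B.3.** Consider a learner satisfying (1.3), and let $x$ be an atom of $P$ with mass $p$. Suppose that some admissible $K$ and $f\in\mathcal H_K$ satisfy
$$A\big(\|\mathbf 1_{\{x\}}-f\|^2+\lambda\|f\|_K^2\big)\le p/4.$$
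Then, when run on $y=0$, the learner queries $x$ with probability at least $3/4$.

**Proof.** Run the learner with the same randomness on $y=0$ and on $y=\pm\mathbf 1_{\{x\}}$, disclosing $K$ at the end. The three runs agree until $x$ is queried. If $x$ is never queried, they have the same output, and its squared error averaged over the two signs is at least $p$. By (1.3), the expected error for each sign is at most $p/4$. ∎

**Proof of Theorem 5.1.** Fix integers $m,J\ge1$ and a small $\rho>0$. For $1\le j\le J$, *level $j$* consists of the $m$ points $i\rho^{J-j}$, $1\le i\le m$. Each has mass $p_j=\beta^{-j}/m$, and the remaining mass is placed at $0$.

Put $t_j=\rho^{-2(J-j)-1}$. Call the origin together with the levels $1,\dots,j-1$ the *$j$-th core*. Two atoms in this core satisfy $t_j|x-x'|^2\le m^2\rho$. Any other two distinct atoms satisfy $t_j|x-x'|^2\ge(1-m\rho)^2/\rho$.

As $\rho\to0$, the matrix of $G_{t_j}$ on the atoms therefore converges to
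$$K_j(x,x')=\begin{cases}1,&x=x'\text{, or both points lie in the $j$-th core},\\0,&\text{otherwise}.\end{cases}$$
The nonzero eigenvalues of the operator $K_j$ are the mass of the core and the masses of the atoms in levels $j,\dots,J$. Apart from the core and level $j$, these eigenvalues sum to at most
$$\sum_{i>j}\beta^{-i}=\frac{\beta^{-j}}{16A}. \tag{B.5}$$
Below, $\rho$ is fixed small enough in terms of $A$, $m$ and $J$ only.

**Average case.** Take $m=k-1\ge k/2$ and
$$J=\lfloor\log_\beta(1/\varepsilon)\rfloor-1\ge\tfrac12\log_\beta(1/\varepsilon).$$
For each $j\le J$, both $\varepsilon$ and $e_k(K_j)$ are at most $\beta^{-j}/(16A)$.

Let $f$ and $y$ be the Gaussian vectors obtained by applying the square roots of the matrices of $G_{t_j}$ and $K_j$ to one standard Gaussian vector. As $\rho\to0$, we have $\mathbb E\|y-f\|^2\to0$ and $e_k(G_{t_j})\to e_k(K_j)$. For small $\rho$, (1.2) thus gives
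$$\mathbb E\|\widehat y-y\|^2\le\beta^{-j}/4=mp_j/4.$$

The value of $y$ at an atom of level $j$ is standard normal and independent of all its other values. Each unqueried atom of this level therefore contributes at least $p_j$ to the expected error. So at least $3m/4$ atoms of level $j$ are queried in expectation. The law of the queries does not depend on $j$, and summing over the levels gives
$$n\ge\tfrac34mJ\ge\tfrac k{16}\log_\beta(1/\varepsilon).$$

**Worst case.** Take $m=\lfloor s/2\rfloor-1\ge s/6$ and
$$J=\Big\lfloor\log_\beta\frac1{8Am\lambda}\Big\rfloor\ge\frac12\log_\beta\frac1{s\lambda},$$
where the inequality uses $8Am\le\beta s$ and $s\lambda\le\beta^{-4}$. For $j\le J$, put $\lambda_j=p_j/(8A)$ and $\theta_j=\lambda/\lambda_j\le1$. Consider
$$K=(1-\theta_j)G_0+\theta_jG_{t_j}\in\mathcal R.$$
By (B.5), $s_{\lambda_j}(K_j)\le1+m+m/2$. Adding a positive rank-one operator raises the statistical dimension by at most one. Hence, for small $\rho$,
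$$s_\lambda(K)\le1+s_{\lambda_j}(G_{t_j})\le2+2m\le s.$$

For an atom $x$ of level $j$, let $f=G_{t_j}(\cdot,x)$. Since $K-\theta_jG_{t_j}$ is a positive semidefinite kernel,
$$\lambda\|f\|_K^2\le\lambda/\theta_j=p_j/(8A).$$
Also $\|\mathbf 1_{\{x\}}-f\|\to0$ as $\rho\to0$. Lemma B.3 therefore applies to all $mJ$ atoms, and
$$n\ge\tfrac34mJ\ge\tfrac s{16}\log_\beta\tfrac1{s\lambda}.\qquad∎$$

**Proof of Proposition 5.2.** In both cases $P$ will be uniform on $N$ points, and $A\lambda\le1/(8N)$. By Lemma B.3, it suffices to approximate the indicator of each atom arbitrarily well by some $f$ with $\|f\|_K\le1$, where $K$ belongs to the class and has rank at most $3$ on $L^2(P)$.

For (a), choose real points $x_1,\dots,x_N$ that are linearly independent over $\mathbb Q$. Take
$$K(x,x')=\tfrac12+\tfrac12\cos\xi(x-x'),\qquad f(x)=\tfrac12(1-\cos\xi x).$$
The kernel has rank at most $3$, and $\|f\|_K\le1$. By Kronecker's theorem, $\xi$ can be chosen so that, modulo $2\pi$, $\xi x_i$ is arbitrarily close to $\pi$ and every other $\xi x_l$ is arbitrarily close to $0$.

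For (b), use the standard basis vectors $b_1,\dots,b_N$. The kernel $K(x,x')=e^{-t(x_i-x_i')^2}$ has rank at most $2$ on these points. The function $f=K(\cdot,b_i)$ has RKHS norm $1$ and tends to $\mathbf 1_{\{b_i\}}$ in $L^2(P)$ as $t\to\infty$. ∎
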